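# A Dichotomy for Packing Stars and Graphs with Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a fixed collection $\mathcal G$ of graphs, the generalized matching problem asks for node-disjoint copies of members of $\mathcal G$ that cover as many nodes of an input graph as possible. We determine its complexity for every finite collection of connected graphs in which each member is a star or contains a cycle. The members with cycles are otherwise arbitrary.

If $\mathcal G$ passes an explicit finite test, then the coverable node sets form a matroid and the problem is polynomially solvable, even with non-negative node weights. Otherwise it is NP-complete to decide whether a graph of bounded degree can be covered entirely.

In particular, every finite nonempty collection of connected graphs without a tree is NP-hard. For $T\ge2$, adding finitely many connected graphs with cycles to the stars $K_{1,1},\dots,K_{1,T}$ either changes nothing or makes the problem NP-hard. For the collections considered, the dichotomy confirms the conjecture of Loebl and Poljak that the tractable collections containing $K_2$ are the matroidal ones (assuming P $\ne$ NP).

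**Keywords and phrases** generalized matchings, star packings, matroids, complexity dichotomy.

## 1 Introduction

### 1.1 Preliminaries

Throughout, $\mathcal G$ is a fixed finite nonempty collection of connected graphs, each with at least two nodes, and $k$ is the largest number of nodes in a member. A *tile* in a graph $G$ is a subgraph, not necessarily induced, isomorphic to a member of $\mathcal G$. A *packing* is a set of node-disjoint tiles. A node set is *coverable* if some packing covers it, possibly along with other nodes. The graph $G$ is *factorable* if its whole node set $VG$ is coverable, and the *factor problem* asks whether this is so. We call $\mathcal G$ *matroidal* if, in every graph, the coverable sets are the independent sets of a matroid.

A *star* is a graph $K_{1,t}$ with $t\ge1$; it is a *$T$-star* if $t\le T$. Packings of $T$-stars are tractable [1, 6, 11]. Babenko and Gusakov [2] explained this by a reduction to network flows, which also handles non-negative node weights. Their starting point is the question of Hell and Kirkpatrick: which collections $\mathcal G$ are tractable?

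The known answers concern collections of special shape. Kirkpatrick and Hell settled single graphs [10], collections of cliques [5], and collections of complete bipartite graphs [6]. The edge $K_2$ together with finitely many factor-critical graphs is tractable [3, 5]. Loebl and Poljak [12, 13] extended this to closed families of propellers and classified all pairs $\{K_2,H\}$. They conjectured that a collection containing $K_2$ is tractable exactly when it is matroidal (see also [8]). Janata [7] determined when one more graph can be added to a matroidal collection of edges, factor-critical graphs and propellers.

The difficulty with general collections is that every additional member may create unintended packings in a hardness gadget.

### 1.2 Our Contribution

We classify all collections in which every tree is a star. Recall that $K$ is *factor-critical* if $K-v$ has a perfect matching for each node $v$.

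▶ **Definition 1.** A *blade* is a factor-critical graph that is not factorable (a single node is one). Let $a$ be a node of a graph $G$, and let $\mathcal K$ be a set of node-disjoint blades in $G-a$, each containing a neighbor of $a$. The *fan* on $\mathcal K$ with *hub* $a$ consists of $a$, these blades, and all edges between $a$ and them. The set $\mathcal K$ is *admissible* (at $a$) if it is empty or this fan is factorable.

In a factorable fan the tile through the hub meets every blade. Hence admissible sets have fewer than $k$ elements.

▶ **Definition 2.** The collection $\mathcal G$ is *tame* if $K_2\in\mathcal G$ and:

- **(T1)** every member of $\mathcal G$ has a spanning subgraph whose components are factorable fans and factorable factor-critical graphs;
- **(T2)** in every fan with at most $2k$ blades, each having at most $k$ nodes, the admissible sets of blades form a matroid.

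Both conditions can be checked in finite time.

▶ **Theorem 3.** *Let $\mathcal G$ be a finite nonempty collection of connected graphs, each of which is a star or contains a cycle.*

- (a) *If $\mathcal G$ is tame, then it is matroidal, and for non-negative node weights a packing that covers the maximum weight can be found in polynomial time.*
- (b) *If $\mathcal G$ is not tame, then the factor problem is NP-complete, even for graphs whose degrees are bounded by a constant depending on $\mathcal G$.*
- (c) *If $\mathcal G$ contains a star and is matroidal, then it is tame.*

▶ **Corollary 4.** *Let $\mathcal G$ be as in Theorem 3.*

- (i) *If $\mathcal G$ contains no star, then the factor problem is NP-complete.*
- (ii) *Let $K_{1,T}$ be the largest star in $\mathcal G$, and suppose that $T\ge2$ or that all members are bipartite. Then $\mathcal G$ is tame if and only if it contains all $T$-stars and every member has a spanning packing of $T$-stars.*

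The criterion does not extend to arbitrary collections. The infinite collection of all cycles gives the tractable 2-factor problem. Trees other than stars give further tractable cases, such as the paths on 3, 4 and 5 nodes [4, 9] and superstars [8]. We do not classify collections containing such trees.

The main contribution is parts (b) and (c). Fans are essentially the propellers of [12, 13], and part (a) is a version of the results there, obtained by the Gallai–Edmonds approach of [3, 13]. We prove it in Section 2 in the form we need.

Section 3 treats collections without stars, and Section 4 treats the rest. In both, the key gadgets are chosen to be extremal, so that an unintended packing would contradict their choice.

## 2 Tame Collections

### 2.1 Standard Tools

We write $N(S)$ for the set of neighbors of a stable set $S$, and $X+x$, $X-x$ for adding and removing an element. We use three facts about matroids [15, Ch. 39, 42].

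- If a nonempty family closed under subsets is not a matroid, then there are a set $I$ and distinct $p,q,q'\notin I$ such that $I+p$ and $I+q+q'$ belong to it, but $I+p+q$ and $I+p+q'$ do not.
- The images of the independent sets of a matroid under any map form a matroid.
- (*Matroid partition.*) Given matroids with rank functions $\rho_i$, a set $X$ splits into sets independent in the respective matroids if and only if $|Y|\le\sum_i\rho_i(Y)$ for all $Y\subseteq X$. Such sets $X$ form a matroid, the *union*. Given independence tests, a splitting can be found in polynomial time.

We also use the Gallai–Edmonds theorem [14]. Let $D$ be the set of nodes of $G$ missed by some maximum matching, $A$ the set of nodes outside $D$ with a neighbor in $D$, and $C$ the rest. The components of $G[D]$ are factor-critical. Every maximum matching is perfect on $C$, near-perfect on each of these components, and matches $A$ into distinct components. Let $\mathcal B$ denote the set of components of $G[D]$ that are blades.

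▶ **Lemma 5.** *Suppose that $K_2\in\mathcal G$ and that subsets of admissible sets are admissible. Let $\mathcal K_a\subseteq\mathcal B$, $a\in A$, be disjoint sets with $\mathcal K_a$ admissible at $a$. Mark one node in each remaining member of $\mathcal B$. Then $G$ has a subgraph that contains all unmarked nodes and whose components are factorable fans and factorable factor-critical graphs.*

**Proof.** Let $\mu(a)$ be the component to which a fixed maximum matching matches $a\in A$. While some $\mathcal K_a$ is empty, remove $\mu(a)$ from the set containing it, if any, and put $\mathcal K_a:=\{\mu(a)\}$. Since $\mu$ is injective, each $a$ is treated at most once.

Cover each treated $a$ together with $\mu(a)$ by a matching, and each other $a$ by its fan. Cover $C$ by a matching. Keep each leftover factorable component, and cover each leftover blade by a matching that misses its marked node. A single edge is a factorable fan, so the claim follows. ◀

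### 2.2 Proof of Theorem 3(a)

Let $\mathcal G$ be tame. Call a graph *small* if it has at most $k$ nodes. Admissible sets have fewer than $k$ elements, so (T2) extends to fans with any number of small blades. We claim:

(1) If $\mathcal K\neq\emptyset$ is a set of small blades admissible at $a$, then there are $K\in\mathcal K$ and a neighbor $v\in VK$ of $a$ such that $\mathcal K-K+v$ is admissible.

Indeed, add a new leaf $\ell$ at $a$. The set $\{\ell\}$ is admissible, and by (T2) it extends to an admissible set $\mathcal K-K+\ell$. Any neighbor of $a$ in $K$ can replace $\ell$.

A *frame* in $G$ consists of a matching $M$ and small factor-critical subgraphs, called *islands*, that are disjoint from each other and from $M$. Each island is either factorable or is a blade *assigned* to an adjacent node covered by $M$. If islands are assigned to $a$, then none is assigned to its mate $v$, and these islands together with $v$ are admissible at $a$. Let $M^+$ be $M$ together with a near-perfect matching of each island.

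▶ **Lemma 6.** *Every coverable set $U$ is covered by a frame for which $M^+$ is a maximum matching of $G$.*

**Proof.** Take a packing that covers $U$ and split its tiles by (T1). Apply (1) to each fan, putting $av$ and a perfect matching of $K-v$ into $M$. This gives a frame covering $U$. Choose such a frame with $|M^+|$ largest.

Suppose that an $M^+$-augmenting path exists. Call the islands and the nodes outside the frame *units*. The ends of the path lie in different units, so some subpath joins two different units and has no inner node in a unit. No edge of $M^+$ leaves a unit, hence this subpath is $M$-augmenting.

Augment $M$ along it. If an end lies in an island, dissolve that island by adding a perfect matching of its other nodes to $M$. This increases $|M^+|$ by one.

Admissibility survives both the loss of a blade and a change of mate. So the frame conditions can fail only at a new edge $ab$ with islands assigned to both ends. Delete each such edge from $M$ and apply (1) to the islands at $a$ and to those at $b$. This increases $|M^+|$ again. The resulting frame covers $U$, contradicting our choice. ◀

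For a blade $K$ and a node $a$ outside it, an *$a$-core* of $K$ is a small blade $Q\subseteq K$ that contains a neighbor of $a$ and such that $K-VQ$ has a perfect matching. Call a set of disjoint blades *certified* at $a$ if one can pick an $a$-core in each so that the picked cores are admissible. Certified sets are clearly admissible.

▶ **Lemma 7.** *If $U$ is coverable, then the members of $\mathcal B$ contained in $U$ split into sets $\mathcal K_a$, $a\in A$, with $\mathcal K_a$ certified at $a$.*

**Proof.** Take the frame of Lemma 6. Any node of an island can be left exposed by $M^+$. Thus every island lies in a component of $G[D]$, and no component contains two islands.

Let $K\in\mathcal B$ be contained in $U$. If $K$ contains no island, then $M$ joins some $v\in VK$ to some $a\in A$. Put $K$ into $\mathcal K_a$ with core $v$.

Otherwise $K$ contains an island $Q$, and $M$ matches $K-VQ$ perfectly. If $Q$ were factorable or assigned to a node of $K$, then $K$ would be factorable. So $Q$ is assigned to some $a\in A$. Put $K$ into $\mathcal K_a$ with core $Q$.

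The cores picked for $a$ are among the mate of $a$ and the islands assigned to $a$, so they are admissible. ◀

Apply Lemma 7 to a factorable fan with at least two blades; there $A$ consists of the hub. It follows that every admissible set is certified (for one blade, take a single node as the core).

Given any fan, form a new fan from disjoint copies of all cores of its blades, and map each core to its blade. The admissible sets of the original fan are exactly the images of the admissible sets of the new one. Hence they form a matroid. They can be recognized in polynomial time, by trying all choices of fewer than $k$ cores.

Next, apply Lemma 6 to a factor-critical graph $K$. It shows that $K$ is factorable if and only if it has a factorable subgraph on at most $k+2$ nodes whose removal leaves a perfectly matchable graph. Thus $\mathcal B$ is computable in polynomial time.

For $a\in A$, the subsets of $\mathcal B$ admissible at $a$ form a matroid. Let $\mathcal M$ be the union of these matroids. By Lemmas 5 and 7, a set $U$ is coverable if and only if $\{K\in\mathcal B: VK\subseteq U\}$ is independent in $\mathcal M$. So the coverable sets form a matroid: replace each element $K$ of $\mathcal M$ by the series class $VK$, and add the other nodes as coloops.

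Finally, give each $K\in\mathcal B$ the weight of its lightest node and find a heaviest independent set of $\mathcal M$ greedily. Lemma 5, with lightest nodes marked, gives an optimal packing. ◀

## 3 Collections Without Stars

### 3.1 Optional Nodes

The factor problem is clearly in NP. Our reductions start from satisfiability of formulas in which each clause has at most three literals and each variable occurs twice unnegated and once negated. This problem is NP-complete [16].

▶ **Lemma 8.** *Given $G$ and $O\subseteq VG$, one can construct in polynomial time a graph $G'$, with maximum degree larger by at most $k$, such that the following holds. If $VG-O$ is coverable in $G$, then $G'$ is factorable. If $G'$ is factorable, then the set of nodes at distance at least $k$ from $O$ is coverable in $G$.*

**Proof.** Fix $H\in\mathcal G$. Take $|VH|$ disjoint copies of $G$, and for each $v\in O$ place a copy of $H$ on the copies of $v$.

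For the first claim, use the same packing in all copies of $G$ and add the copies of $H$ at the uncovered nodes. For the second, a tile through a node at distance at least $k$ from $O$ cannot reach $O$, so it stays in its copy of $G$. ◀

### 3.2 An Extremal Graph

In the rest of this section every member of $\mathcal G$ contains a cycle.

The *depth* of a node is its distance to the nearest node on a cycle. In a factorable graph all depths are less than $k$. Let $\delta$ be the largest depth that occurs in any factorable graph. A pair $(F,x)$ is *deep* if $F$ is factorable and $x$ has depth $\delta$ in $F$.

For a deep pair, delete the ball of radius $\delta$ around $x$ from the component of $x$, and call the remaining components *lobes*. Nodes at distance less than $\delta$ from $x$ lie on no cycle. Hence each lobe is adjacent to exactly one node of the ball, its *gate*. The neighbors of the gate in the lobe are the *exits* of the lobe. Some cycle meets the ball, necessarily in one node, so some lobe has at least two exits.

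The *load* of an exit $b$ is the number of non-factorable components of $F-b$ that do not contain $x$. It is less than $k$. The *type* of a lobe is $(d,-\lambda)$, where $d$ is its number of exits and $\lambda$ is the largest total load of two distinct exits ($\lambda=0$ if $d=1$). Types are ordered lexicographically.

Choose a deep pair $(F,x)$, with $F$ connected, that minimizes the largest type $\tau=(d,-\lambda)$ of a lobe, and then the number $m$ of lobes of type $\tau$. Then $d\ge2$, and:

(2) Every deep pair whose lobes all have type at most $\tau$ has at least $m$ lobes of type $\tau$.

Fix a lobe $L$ of type $\tau$, its gate $g$, and two exits $b,c$ of total load $\lambda$. Let $Z_b$ be the subgraph induced by $b$ and the components counted in its load, and define $Z_c$ similarly. Since all exits of $L$ are adjacent to $g$, the graphs $Z_b$ and $Z_c$ are disjoint, lie in $L$, and contain no exits other than $b$ and $c$. Put
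$$F^\circ:=F-VL,\qquad L^\circ:=L-(VZ_b-b)-(VZ_c-c).$$

### 3.3 Hardness

▶ **Theorem 9.** *If every member of $\mathcal G$ contains a cycle, then the factor problem is NP-complete for graphs of bounded degree.*

**Proof.** We use an intermediate problem. A set of *options* is divided into *groups* of size at most three. Some pairs of options are *conflicts*. Each conflict is labelled $b$ or $c$, and an option is in at most one conflict of each label. The task is to select one option from each group without selecting a conflicting pair. The *group graph* is the multigraph whose nodes are the groups and whose edges are the conflicts.

This problem is NP-hard even if the group graph has girth greater than $k$. To see this, take a group {true, false} for each variable and a group of literals for each clause. Each literal conflicts with the value that falsifies it, and a valid labelling clearly exists. Replacing a conflict $\{o,o'\}$ by a new group $\{e,e'\}$ and conflicts $\{o,e\}$, $\{e',o'\}$ of the same label preserves solvability. Repeating this gives the required girth.

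**Construction.** Build a graph $G$ as follows.

1. For each group take a copy of $F^\circ$. For each of its options take a copy of $L^\circ$, and join its exits to the group's copy of $g$.
2. For each conflict labelled $b$, identify the copies of $b$ in its two options. Do the same for $c$. All resulting copies of $b$ and $c$, shared or not, are *sockets*.
3. To each socket glue a new copy of $F$, at its node $b$ or $c$ respectively. The socket thus carries a copy of $Z_b$ or $Z_c$. The other nodes of this copy of $F$ are *spare*, as are the non-socket nodes of the copies of $L^\circ$.
4. To each spare node $v$ attach a *tentacle*. Namely, glue a copy of a fixed $H\in\mathcal G$ at $v$, then a copy at each new node, and so on for $k$ rounds. Let $O$ be the set of nodes created in the last round.

The copies of $H$ from odd rounds cover a tentacle including $v$, except possibly for nodes of $O$. The copies from even rounds do the same while avoiding $v$. All nodes from steps 1–3 are at distance at least $k$ from $O$. We apply Lemma 8 to $(G,O)$.

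**From a selection to a packing.** A selected option, the copy of $F^\circ$ of its group, and the copies of $Z_b$ and $Z_c$ at its sockets form a copy of $F$. These copies are disjoint, and we cover them. At each unused socket, cover the copy of $F$ from step 3. Every remaining node from steps 1–3 is spare, so the tentacles complete a packing that covers $VG-O$.

**From a packing to a selection.** Let $P$ be the union of the tiles of a packing that covers all nodes from steps 1–3. The components of $P$ have at most $k$ nodes. By the girth condition, within $P$ the node $g$ of a group separates the options of that group from each other, and a shared socket separates the two groups it joins.

Fix a group and its node $x$. Its copy of $F^\circ$ is attached to the rest of $G$ only through $g$. So $x$ has depth at least $\delta$ in $G$, and hence in $P$. Therefore $(P,x)$ is deep. Each lobe of $(P,x)$ either lies in a lobe of $F$ other than $L$, or has all its exits in one option of the group.

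In both cases the lobe has at most $d$ exits. If it has exactly $d$, then these are all the exits of the corresponding lobe of $F$. The components counted in the loads in $F$ (for an option, in the loads of $b$ and $c$) are attached to the rest of $G$ only at their exit, and their nodes lie in $P$. So each of them contains a non-factorable component of $P$ minus that exit. Thus these loads do not decrease, and the type does not increase.

It follows that all lobes of $(P,x)$ have type at most $\tau$, and at most $m-1$ lobes of type $\tau$ lie in $F^\circ$. Call an option *active* if its exits are those of a lobe of type $\tau$. By (2), every group has an active option.

We claim that if $o$ is the only active option of its group, then it conflicts with no active option. Suppose that $o$ shares a socket $s$ with an active option $o'$. Let $x,x'$ be the nodes of their groups, and let $P'$ be the component of $P-s$ containing $x$. It does not contain $x'$.

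If $P'$ were factorable, then $(P',x)$ would be deep. Deleting $s$ breaks the lobe of $o$ into parts with fewer than $d$ exits, and changes neither the other lobes nor their loads. At most $m-1$ lobes of type $\tau$ would remain, contrary to (2).

So $P'$ is not factorable. It is then an additional component in the load of $s$ in $(P,x')$. The sockets of $o'$ have total load greater than $\lambda$, so $o'$ is not active. This proves the claim.

Finally, keep in the group graph only the conflicts between active options. The groups of one component have their nodes $x$ in one tile. So there are at most $k$ of them, and the component is a tree. Root each tree. By the claim, every non-isolated group has at least two active options. In each group select an active option that is not involved in the conflict with the parent group. This selection is valid. ◀

## 4 Collections With Stars

Now let $\mathcal G$ be as in Theorem 3, and let $K_{1,T}$ be its largest star. In a forest all tiles are $T$-stars. A $T$-star that contains $j$ nodes of a stable set $S$ contains at least $j/T$ nodes of $N(S)$. Hence:

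(3) A coverable stable set $S$ in a forest satisfies $|S|\le T|N(S)|$.

### 4.1 Wires and Ports

A *wire* is a path $u_0s_1u_1\dots s_ku_k$ with $T-1$ *extra leaves* at each $s_i$. It has two standard packings by copies of $K_{1,T}$. The *inward* one misses only $u_k$, and the *outward* one misses only $u_0$. The nodes $u_i$ and the extra leaves form a stable set with $Tk+1$ nodes and $k$ neighbors. By (3), a wire is not factorable.

A *ported graph* $G$ is obtained from an arbitrary *base* graph by attaching wires, each by identifying its node $u_0$ with a base node. The ends $u_k$ are *ports*, and $W$ denotes their set. A set $I\subseteq W$ is *independent* if $(VG-W)\cup I$ is coverable. The ported graph is *feasible* if $\emptyset$ is independent. Consider the following property of $\mathcal G$.

**(M)** In every feasible ported graph the independent sets form a matroid.

Matroidal collections satisfy (M), as one sees by contracting $VG-W$.

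▶ **Lemma 10.** *If (M) fails, then the factor problem is NP-complete for graphs of bounded degree.*

**Proof.** Take a ported graph in which $I+p$ and $I+q+q'$ are independent, while $I+p+q$ and $I+p+q'$ are not. Use one copy of it for each variable. The port $p$ represents the negated occurrence, and $q,q'$ represent the unnegated ones. For each clause add a node adjacent to the nodes $s_k$ of the wires of its literals. Attach a second wire to each port outside $I$, and let $O$ be the set of far ends of the second wires. We apply Lemma 8.

Given a satisfying assignment, cover the non-port nodes of each copy together with $I+q+q'$ if the variable is true, and with $I+p$ otherwise. For each clause choose a true literal, and substitute the clause node for the port in the tile covering that port. Pack each second wire inward if its first node is now uncovered, and outward otherwise. All nodes outside $O$ are covered.

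Conversely, take a packing that covers all nodes at distance at least $k$ from $O$. Let $s$ be a neighbor of an original port. The ball of radius $k-1$ around $s$ is a tree, so the tile through $s$ is a $T$-star. This tile contains the extra leaves of $s$. Hence it is centered at $s$ and contains at most one further node.

Discard the tiles centered on second wires. In every tile that covers a clause node, replace that node by the port adjacent to the center. In each copy we obtain a packing that covers the non-port nodes, $I$, and the substituted ports. So $p$ is never substituted together with $q$ or $q'$. Declare a variable false exactly when its port $p$ was substituted. Every clause is then satisfied. ◀

**From now on we assume (M).** Our aim is to show that $\mathcal G$ is tame.

### 4.2 Help From Outside

Let $B$ be a set of base nodes of a ported graph $G$. An *extension of $G$ at $B$* is obtained by adding new nodes and new edges so that no new edge meets $VG-B$. A set $I\subseteq W$ is *servable at $B$* if $(VG-W)\cup I$ is coverable in some such extension. It does not matter whether the nodes of $B$ are required to be covered, since each can be given a private tile.

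The next lemma says that several nodes achieve no more together than they do separately.

▶ **Lemma 11.** *Let $A$ be a set of base nodes of $G$ that carry no wires, and let $G-A$ be feasible. For $B\subseteq A$, the sets servable at $B$ in $G-(A-B)$ form a matroid on $W$. The rank functions $\rho_B$ of these matroids satisfy*
$$\rho_A(X)-\rho_\emptyset(X)\le\sum_{a\in A}\bigl(\rho_{\{a\}}(X)-\rho_\emptyset(X)\bigr)\qquad\text{for all }X\subseteq W.$$

**Proof.** A *plug* is a triple $(Z,s,J)$, where $Z$ is a ported graph, $s$ is a base node, $J$ is an independent set, and the non-port nodes of $Z-s$ are coverable in $Z-s$. A single wire with $s=u_0$ and $J=\emptyset$ is a plug.

A component of $Z-s$ is *hungry* if no packing inside it covers its non-port nodes together with its ports from $J$. In a packing witnessing that $J$ is independent, each hungry component meets the tile through $s$. So there are fewer than $k$ of them. Fix a plug with as many hungry components as possible.

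Form $G^*$ from $G$ as follows. Add a set $\Omega$ of $k|A|$ nodes, make $A\cup\Omega$ a clique, and attach a wire to each node of this clique. To each $a\in A$ glue a copy $(Z_a,a,J_a)$ of the plug. Write $J(A')$ for $\bigcup_{a\in A'}J_a$. We claim, for $I\subseteq W$:

(4) $I$ is servable at $B$ in $G-(A-B)$ if and only if $I\cup J(A-B)$ is independent in $G^*$.

Suppose that $I$ is servable, and keep only the tiles of a witnessing packing that meet $G-A$. A kept tile that uses new nodes contains a node of $B$. So at most $k|A|$ new nodes are used, and we may place them in $\Omega$. For $a\in A-B$, cover the non-port nodes of $Z_a$ together with $J_a$. For $a\in B$, cover the non-port nodes of $Z_a-a$. Pack the wire at each clique node inward if that node is still uncovered, and outward otherwise.

Conversely, let $I\cup J(A-B)$ be independent, and let $a\in A-B$. The non-port nodes of $G^*-a$ are coverable in $G^*-a$, because $G-A$ is feasible and the other clique nodes have their own wires. Thus $(G^*,a,I\cup J(A-B))$ is a plug. Its hungry components include those of $Z_a-a$, so by maximality it has no others.

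We may therefore delete $Z_a$ and the wire at $a$, and $I\cup J(A-B-a)$ is independent in what remains. Repeat this for all nodes of $A-B$. The final graph is an extension of $G-(A-B)$ at $B$, which proves (4).

Taking $I=B=\emptyset$ in (4) shows that $J(A)$ is independent. By (M), the independent sets of $G^*$ form a matroid, say with rank function $\rho$. By (4), the servable sets form a minor of it, and
$$\rho_B(X)=\rho\bigl(X\cup J(A-B)\bigr)-|J(A-B)|.$$
This is a submodular function of $B$, and the inequality follows. ◀

▶ **Lemma 12.** *Let $I\subseteq W$ be dependent but servable at a node $a$, and let $I-t$ be independent for some $t\in I$. Then there is a tree $R$, disjoint from $G$, with a node $w$ such that $(VG-W)\cup I\cup VR$ is coverable in $G+R+aw$.*

**Proof.** Put $G_0:=G$ and $a_0:=a$. Obtain $G_{i+1}$ from $G_i$ by adding a neighbor $a_{i+1}$ of $a_i$ and attaching a wire to it. The set $I-t$ is independent in each $G_i$.

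We show by induction that $I$ is servable at $a_i$ in $G_i$. If $I$ is independent in $G_i$, then it is independent in $G_{i+1}$. Otherwise take an extension of $G_i$ at $a_i$ that serves $I$, and let $A$ be the set of new neighbors of $a_i$. Apply Lemma 11 to $G_i$ with the nodes of $A$ added as leaves. Here $\rho_\emptyset(I)=|I|-1$ and $\rho_A(I)=|I|$, so $\rho_{\{a'\}}(I)=|I|$ for some $a'\in A$. Taking $a'$ as $a_{i+1}$ completes the step.

In a packing that serves $I$ at $a_k$, the tile through $a$ cannot reach $a_k$. It uses the edge $aa_1$, since $I$ is dependent in $G$. Let $R$ be its part outside $G$ and put $w:=a_1$. ◀

### 4.3 A Hall-Type Inequality

We now extend (3) from forests to all graphs.

▶ **Lemma 13.** *In any graph, a coverable stable set $S$ satisfies $|S|\le T|N(S)|$.*

**Proof.** Put $A:=N(S)$. Let $G$ be the subgraph induced by $S\cup A$, with a wire attached to each node of $S$. Then $G-A$ is a disjoint union of wires, so it is feasible and $\rho_\emptyset(W)=0$. Also $\rho_A(W)=|S|$.

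Suppose that $|S|>T|A|$. By Lemma 11, some set $I$ of $T+1$ ports is servable at a single node $a\in A$ in $G-(A-a)$. Their wires start at neighbors of $a$. Let $G'$ be the tree formed by $a$ and these wires.

The set $I$ is servable at $a$ in $G'$, since the other wires may be counted as new nodes. Any $T$ ports of $I$ are independent in $G'$: use a copy of $K_{1,T}$ centered at $a$. So either $G'$ is factorable or, by Lemma 12, some tree $G'+R+aw$ is.

In either tree, the nodes $u_i$ and the extra leaves of the $T+1$ wires form a stable set with $(T+1)(Tk+1)$ nodes and $(T+1)k+1$ neighbors. This contradicts (3). ◀

▶ **Theorem 14.** *If (M) holds and $T\ge2$, then $\mathcal G$ contains all $T$-stars and every member has a spanning packing of $T$-stars.*

**Proof.** Suppose that $K_{1,t}\notin\mathcal G$ and $K_{1,t+1}\in\mathcal G$ for some $t\ge1$. Form a tree from a node $h$ with $t$ leaves and two more neighbors $v,v'$. Give each of $v,v'$ another $T$ neighbors, and attach a wire to each of these. Let $W_v$ and $W_{v'}$ be the two sets of ports.

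The set $W_v$ is independent: take $K_{1,t+1}$ centered at $h$ and containing $v'$, and $K_{1,T}$ centered at $v$. By symmetry, so is $W_{v'}$.

In any packing that covers the non-port nodes, the tile through $h$ is a star centered at $h$ and contains $v$ or $v'$. This cuts off the wires on that side, so none of their ports is covered. Thus no independent set meets both $W_v$ and $W_{v'}$. Since $T\ge2$, this contradicts (M).

For $T\ge2$, a graph has a spanning packing of $T$-stars if and only if $|S|\le T|N(S)|$ for all stable sets $S$ [1, 11]. By Lemma 13, every member of $\mathcal G$ has one. ◀

### 4.4 The Case $T=1$

Here $K_2$ is the only tree in $\mathcal G$, and wires are paths. A *rooted hub* is a triple $(G,a,p)$, where $G$ is a ported graph, $a$ is a base node carrying no wire, $p$ is a port, and:

- **(R1)** $G-a$ is feasible, and $\{p\}$ is independent in $G$;
- **(R2)** some stable set $S$ satisfies $S\cap W=\{p\}$, $a\in N(S)$, and $|N(S)|\le|S|$.

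Such a hub gains nothing from outside help.

▶ **Lemma 15.** *In a rooted hub $(G,a,p)$, every set $I\ni p$ that is servable at $a$ is independent.*

**Proof.** Suppose not, and take a minimal dependent set $I\ni p$ that is servable at $a$. By (R1), $I-t$ is independent for some $t\in I-p$.

Call $(G,a,p,I)$ a *counterexample of order $j$* if:

- $(G,a,p)$ is a rooted hub, and $I\ni p$ is dependent and servable at $a$;
- $I-t$ is independent for some $t\in I-p$;
- whenever a packing in an extension at $a$ covers $(VG-W)\cup I$, its tile through $a$ has at least $j$ nodes in $G$.

We have a counterexample of order 1, and none of order $k+1$ exists. So it suffices to turn a counterexample of order $j$ into one of order $j+1$.

**Construction.** Take $R$ and $w$ from Lemma 12. The tree $R$ has a perfect matching. Otherwise Hall's theorem gives a stable set $S_R$ with fewer than $|S_R|$ neighbors in $R$. Since $a\in N(S)$, the set $S\cup S_R$ would then violate Lemma 13 in $G+R+aw$.

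Let $v$ be the mate of $w$ in this matching. Add a new neighbor $y$ of $v$, and attach to $y$ a wire with port $p'$. Obtain $Y_n$ from this tree by adding $n$ copies $G^1,\dots,G^n$ of $G$ and joining their nodes $a^1,\dots,a^n$ to $w$. (Superscripts denote copies.)

Let $n$ be largest such that $I^1\cup\dots\cup I^n$ is independent in $Y_n$. The choice of $R$ shows that $n=1$ qualifies. Since $I$ is dependent, each copy must meet the tile through $w$, so $n<k$.

Put $G':=G+Y_n+aw$, which is isomorphic to $Y_{n+1}$. From now on regard the wires of $p^1,\dots,p^n$ as part of the base, so that these nodes must always be covered. Let $J:=\bigcup_i(I^i-p^i)$. In $G'$, the set $I\cup J$ is dependent by the choice of $n$, while $(I-t)\cup J$ is independent.

**The triple $(G',a,p')$ is a rooted hub.** The graph $G'-a$ is the disjoint union of $G-a$ and $Y_n$, so it is feasible. To see that $\{p'\}$ is independent, use the edges $aw$ and $vy$, the rest of the matching of $R$, and the outward packing of the new wire. Then apply (R1) to $G-a$ and to each $G^i$.

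For (R2), let $S'$ consist of the color class of $w$ in $R$, the $k+1$ nodes $u_i$ of the new wire, and $S^1,\dots,S^n$. This set is stable and its only port is $p'$. Its neighbors are the other color class of $R$, the $k$ nodes $s_i$ of the new wire, the sets $N(S^i)\ni a^i$, and $a$. Hence $|N(S')|\le|S'|$.

**Exchanging $p$ for $p'$.** The disjoint sets $S$ and $S'$ have a stable union and share the neighbor $a$. By Lemma 13, $\{p,p'\}$ is not servable at $a$. Thus $p$ and $p'$ are parallel in the matroid of $G'$. Consequently $I':=(I-p+p')\cup J$ is dependent and $I'-t$ is independent.

Now join a further copy of $R$ to $a$ by its node $w$. In this extension $I\cup J$ is independent. The ports $p$ and $p'$ are still parallel, since $R$ has a perfect matching. So $I'$ is independent there, and hence servable at $a$ in $G'$.

**The order grows.** Consider a packing that serves $I'$ in an extension of $G'$ at $a$. It uses the edge $aw$, since deleting this edge leaves $S'$ with fewer than $|S'|$ neighbors. It uses $wa^1$, since $I^1$ is dependent in $G^1$. The whole graph is an extension of $G^1$ at $a^1$, so the tile through $a^1$ has at least $j$ nodes in $G^1$. This tile also contains $a$. Thus $(G',a,p',I')$ is a counterexample of order $j+1$. ◀

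We next connect blades to ports. A plain wire will not do, because its nodes might help to cover the blade.

Choose a graph $Z$ with a node $z$ such that $Z$ plus a new leaf at $z$ is factorable, and subject to this $Z-z$ has as many non-factorable components as possible. A single node qualifies, and the number of such components is always less than $k$. Maximality gives:

(5) If a factorable graph consists of $Z$, a leaf at $z$, and a remainder $Y$ whose only neighbor outside $Y$ is $z$, then $Y$ is factorable.

A *switch* at a node $y_0$ is a path $y_0z_1y_1\dots z_ky_k$ on otherwise new nodes, with a copy of $Z$ glued to each $z_i$ at $z$, and with a wire attached to $y_k$. It has an inward packing that misses only the port, and an outward packing that misses only $y_0$.

▶ **Lemma 16.** *If a graph with a switch attached is factorable, then so is the graph itself.*

**Proof.** Take a spanning packing. The path $y_0z_1\dots y_k$ has more than $k$ nodes, so it has a first edge $e$ that lies in no tile.

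Suppose that $e=z_iy_i$. After $e$ is deleted, the stable set formed by $y_i,\dots,y_k$ and the nodes $u_1,\dots,u_k$ of the wire has more elements than neighbors. This contradicts Lemma 13.

So $e=y_iz_{i+1}$, and the side of $e$ containing $y_0$ is factorable. If $i\ge1$, then $y_i$ is a leaf at $z_i$ on this side. By (5) we may delete $y_i$ and the copy of $Z$ at $z_i$. Repeating this leaves the original graph. ◀

When a switch is attached to one node of a blade, we identify the blade with the port of that switch. A blade with its switch is feasible: pack the switch inward and match the rest of the blade.

▶ **Lemma 17.** *Attach a switch to one node of each blade of a fan with hub $a$. A set of blades is servable at $a$ if and only if it is admissible. In particular, the admissible sets of any fan form a matroid.*

**Proof.** An admissible set is servable: pack its switches outward and the others inward.

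Conversely, let $\mathcal K\ne\emptyset$ be servable. Add a new leaf $\ell$ at $a$, with a switch whose port is $p$. By Lemma 11 the servable sets form a matroid, which contains both $\mathcal K$ and $\{\ell\}$. Hence $\mathcal K':=\mathcal K-K+\ell$ is servable for some $K\in\mathcal K$.

Let $G$ be the fan on $\mathcal K'$ with its switches. The set $\mathcal K'$ is servable at $a$ in $G$, because the other blades and switches may be counted as new nodes. Also $(G,a,p)$ is a rooted hub. For (R1), use the edge $a\ell$. For (R2), take the nodes $y_i$ and $u_i$ of the switch at $\ell$.

By Lemma 15, $G$ is factorable. By Lemma 16, so is the fan on $\mathcal K'$. Replace $\ell$ by a neighbor of $a$ in $K$ and match the rest of $K$. This shows that $\mathcal K$ is admissible. ◀

▶ **Theorem 18.** *If (M) holds and $T=1$, then $\mathcal G$ is tame.*

**Proof.** Lemma 17 gives (T2). For (T1), let $H\in\mathcal G$, and define $A$ and $\mathcal B$ for $H$ as in Section 2.1. Let $G$ be the subgraph of $H$ induced by $A$ and the members of $\mathcal B$, with a switch attached to each member of $\mathcal B$.

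Apply Lemma 11. Since $H$ is factorable, $\rho_A(X)=|X|$ for all $X\subseteq\mathcal B$. By Lemma 16, $\rho_\emptyset(X)=0$. Hence
$$|X|\le\sum_{a\in A}\rho_{\{a\}}(X)\qquad\text{for all }X\subseteq\mathcal B.$$

By matroid partition, $\mathcal B$ splits into sets $\mathcal K_a$ with $\mathcal K_a$ servable at $a$ in $G-(A-a)$. Each member of $\mathcal K_a$ is adjacent to $a$, as $\rho_\emptyset=0$. So $\mathcal K_a$ is admissible by Lemma 17. Lemma 5, with no marked nodes, gives the required spanning subgraph of $H$. ◀

### 4.5 Proof of Theorem 3 and Corollary 4

First observe that $\mathcal G$ is tame if it contains all $T$-stars and every member has a spanning packing of $T$-stars. Stars are fans, which gives (T1). The admissible sets of a fan are exactly those with at most $T$ blades, which gives (T2). For $T=1$ this is clear. For $T\ge2$ every blade is a single node, since a larger factor-critical graph is covered by one $K_{1,2}$ and a matching.

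Together with Theorems 14 and 18, this shows that a collection as in Theorem 3 that contains a star and satisfies (M) is tame.

Part (a) of Theorem 3 was proved in Section 2. Part (c) follows because matroidal collections satisfy (M). For (b), a collection that is not tame either contains no star or violates (M), so Theorem 9 or Lemma 10 applies.

Corollary 4(i) is Theorem 9, and sufficiency in (ii) is the observation above. For necessity, a tame collection is matroidal, so Theorem 14 covers the case $T\ge2$. Let $T=1$ and let all members be bipartite. A bipartite factor-critical graph is a single node, so the components in (T1) are factorable stars, that is, edges. Thus every member has a perfect matching. ◀
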